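# Deep Bayesian inversion at small noise: ReLU network size for a parametric diffusion problem, with worst-case exponents that are sharp under nonuniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of ReLU networks that map noisy observations of an affine-parametric diffusion problem to the posterior expectation of a linear quantity of interest, as the noise level $\sigma$ tends to zero. The prior is uniform on $[-1,1]^{\mathbb N}$, the problem is uniformly elliptic, and the tails of the coefficient expansion are of order $n^{-\alpha}$. There are up to $\sigma^{-2}$ linear observations, of joint norm at most one, with independent Gaussian errors. Put $p=2/(2\alpha+1)$. We construct networks of size $\exp(C\sigma^{-\kappa}\log(1/\sigma))$ whose error, averaged over the noise, is at most $\exp(-\sigma^{-\kappa})$. Here $\kappa=p$ for data with a model error of size at most one, and $\kappa=p/2+p^2/4$ for data generated by an arbitrary parameter. Intermediate model errors give intermediate exponents.

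Under the nonuniform exponential time hypothesis (ETH), none of these exponents can be lowered. We show this for a fixed one-dimensional problem with a Haar wavelet prior, a point value as quantity of interest, and observations constructed for each $\sigma$. Along a sequence of noise levels, reaching a fixed accuracy in the worst case requires size $\exp(\sigma^{-\kappa}/\log^C(1/\sigma))$, where size includes the logarithm of the largest weight. The decay that determines the algebraic expression rate of the forward problem thus also determines a stretched exponential cost of the inverse problem.

**Key words:** Bayesian inverse problems, Deep networks, Small noise limit, Exponential time hypothesis, Uncertainty quantification

**Subject Classification:** 41A25, 62F15, 65N21, 68Q17

## 1 Introduction

Deep neural networks (DNNs) serve two purposes in uncertainty quantification. They replace expensive forward models, and they map measurements directly to Bayesian estimates. For the first purpose, Schwab and Zech [23] proved that responses of parametric PDEs can be expressed by networks whose size is algebraic in the inverse accuracy, even with infinitely many parameters. They proposed to carry this over to Bayesian inversion, since posterior densities inherit the holomorphy of the forward map.

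At a fixed noise level $\sigma$ this programme has been carried out. However, the usual stability estimates for posteriors divide by a normalization constant whose general lower bound is $\exp(-C\sigma^{-2})$. They therefore say little when the data are informative. One would like to know whether a superpolynomial loss in $1/\sigma$ is necessary and, if so, how large it is.

We answer both questions, in the worst case over observations and data, for the affine-parametric diffusion equation. The upper bound is unconditional. The lower bound is a reduction from Boolean satisfiability, and it matches the upper bound under nonuniform ETH.

### 1.1 Earlier results on DNNs and the complexity of Bayesian inversion

Sparse polynomial approximation of posterior densities goes back to Schwab and Stuart [22]. Opschoor, Schwab and Zech [18] proved dimension-independent ReLU expression rates for such densities. Closest to our question is the work of Herrmann, Schwab and Zech [13], who obtained exponential expression rates for the map from data to posterior expectation. There the number of observations and the noise covariance are fixed. Noise-robust quadrature based on the Laplace approximation is available in fixed parameter dimension under nondegeneracy conditions [21].

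For growing dimension, polynomial time posterior computation has been established for observation schemes that determine the coefficient stably. We refer to Nickl and Wang [17] and, for Darcy flow, to Wang [27]. In the other direction, Bandeira, Maillard, Nickl and Wang [4] constructed regression models on which local Markov chains are exponentially slow from a cold start. Gupta et al. [12] proved cryptographic hardness of posterior sampling for linear measurements and specially constructed priors. Some complexity hypothesis is to be expected in lower bounds for general networks, because such bounds are closely tied to open problems on Boolean circuits [25].

We are not aware of earlier work that determines the exponent of this growth for a PDE inverse problem.

### 1.2 Scope of the results

Let $\alpha>0$ be the decay rate in Assumption 2.1, and let $1/p=\alpha+1/2$. Under the hypotheses of [23, Cor. 4.3], we may take for $p$ the summability exponent appearing there, and the forward map has expression rate $1/p-1$ up to logarithms.

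We allow the noise-free data to lie at distance up to $\sigma^\theta$ from the range of the forward map, where $\theta\in[0,\infty]$. Define

$$
\vartheta:=\min\{\theta,\,1-p/2\},\qquad \kappa(\theta):=\frac p2\,(2-\vartheta).\tag{1.1}
$$

Thus $\kappa(0)=p$, and $\kappa(\infty)=p/2+p^2/4$ in the absence of model error. The main results are as follows.

1. **Upper bound (Theorem 3.4).** In any space dimension, and for any normalized linear observation operator with at most $\sigma^{-2}$ components, networks of size $\exp(C\sigma^{-\kappa(\theta)}\log(1/\sigma))$ express the posterior expectation with mean error at most $\exp(-\sigma^{-\kappa(\theta)})$.

2. **Lower bound (Theorem 4.5 and Corollary 4.6).** For every $\alpha$ and $\theta$, nonuniform ETH implies that $\kappa(\theta)$ is optimal. This holds already in one space dimension, for a Haar wavelet prior, for the quantity of interest $u(1/2)$, and at a fixed accuracy.

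In this worst-case sense, a fixed small accuracy and an exponentially small one cost the same, up to logarithmic factors in the exponent.

The exponent comes from a balance. Once $n$ parameters are confined to small intervals, the forward map is affine in all parameters up to $O(n^{-2\alpha})$. If the residual has size $\Delta$, the remainder changes the log-likelihood by about $\Delta n^{-2\alpha}/\sigma^2$. Equating this with $n$ gives $n=(\Delta/\sigma^2)^{p/2}$. The relevant $\Delta$ is the larger of the model error and the posterior contraction radius $\sigma^{1-p/2}$. The lower bound shows that, at this same scale, the quadratic term of the solution map can turn almost $n$ parameters into the Boolean variables of an arbitrary formula.

The lower bound has three restrictions besides the complexity hypothesis. The observation operator is constructed and depends on $\sigma$. The error is a supremum over the true parameter, as in [23]. Finally, the logarithm of the largest weight is counted together with the size. For parameters drawn from the prior we prove an upper bound with the smaller exponent $2p/(4-p)$, but no lower bound.

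### 1.3 Notation

We write $U=[-1,1]^{\mathbb N}$, and $\mu$ is the uniform product probability measure on $U$. The Euclidean norm is $|\cdot|$, and $[t]_T=\max\{-T,\min\{t,T\}\}$. Positive constants $c,C$ may differ between occurrences. They may depend on the forward problem and, in Sec. 4, on $\theta$. They never depend on $\sigma$, the observations or the data. We write $A\asymp A'$ for $cA\le A'\le CA$.

### 1.4 Outline

Sec. 2 introduces the inverse problem and compares its posterior with a mixture of log-concave measures. Sec. 3 expresses this mixture by a ReLU network and proves the upper bound. Sec. 4 proves the lower bound, and Sec. 5 lists the remaining questions.

## 2 Bayesian inversion of a parametric diffusion equation

### 2.1 The forward problem

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, let $V=H_0^1(D)$ with norm $\|\nabla v\|_{L^2}$, and let $f\in V'$. For $y\in U$, let $u(y)\in V$ solve

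$$
-\operatorname{div}(a(y)\nabla u(y))=f,\qquad a(y)=\bar a+\sum_{j\ge1}y_j\psi_j .\tag{2.1}
$$

**Assumption 2.1.** *The functions $\bar a,\psi_j$ belong to $L^\infty(D)$. There are $a_{\min},C_\psi,\alpha>0$ such that $\sum_j|\psi_j|\le\bar a-a_{\min}$ almost everywhere and*

$$
\Big\|\sum_{j>n}|\psi_j|\Big\|_{L^\infty}\le C_\psi(n+1)^{-\alpha}\qquad\text{for all }n\ge0 .
$$

We put $p=2/(2\alpha+1)\in(0,2)$, so that $p\alpha=1-p/2$. The weighted condition of Bachmayr, Cohen and Migliorati [3], in the form used in [23, Thm. 4.2] with a decreasing sequence in $\ell^q$, implies Assumption 2.1 with $\alpha=1/q$. For $J\in\mathbb N$ let $u_J(y)=u(y_1,\dots,y_J,0,0,\dots)$.

The next lemma collects standard properties. Part (iii) needs only some algebraic rate, for which a graded Taylor truncation suffices; compare [16].

**Lemma 2.2.** *Under Assumption 2.1 the following hold for all $y,y'\in U$.*

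*(i) $\|u(y)\|_V\le C$ and $\|u(y)-u(y')\|_V\le C\|a(y)-a(y')\|_{L^\infty}$.*

*(ii) There is an affine map $y\mapsto\tilde u_{y'}(y)\in V$ with $\|u(y)-\tilde u_{y'}(y)\|_V\le C\|a(y)-a(y')\|_{L^\infty}^2$.*

*(iii) For $J\in\mathbb N$ and $\delta\in(0,1/2]$, there is a $V$-valued polynomial within $\delta$ of $u_J$ on $U$. It has at most $\delta^{-C}$ terms, degree at most $C\log(1/\delta)$, and coefficients of norm at most $C$. The constant does not depend on $J$.*

*Proof.* Let $b=a(y)-a(y')$ and $e=u(y)-u(y')$. Then

$$
\int a(y')\nabla e\cdot\nabla v=-\int b\,\nabla u(y)\cdot\nabla v\qquad(v\in V),
$$

and (i) follows from the Lax–Milgram lemma. Define $\dot u$ by the same equation with $u(y')$ in place of $u(y)$ on the right. It is linear in $b$, and $a_{\min}\|e-\dot u\|_V\le\|b\|_{L^\infty}\|e\|_V$. This gives (ii) with $\tilde u_{y'}(y)=u(y')+\dot u$.

For (iii), put $w_j=k$ if $2^{k-1}\le j<2^k$. For $R>1$ close enough to $1$,

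$$
\sum_j(R^{w_j}-1)|\psi_j|\le C_\psi\sum_{k\ge1}(R^k-1)2^{-\alpha(k-1)}\le a_{\min}/2 .
$$

By the complex Lax–Milgram lemma, $u_J$ is holomorphic and bounded by $C$ on the polydisc $|y_j|\le R^{w_j}$, $j\le J$. In particular its Taylor coefficients satisfy $\|t_\nu\|_V\le C$.

For $y\in U$, expand $\zeta\mapsto u_J((\zeta^{w_j}y_j)_j)$ to degree $k$ and set $\zeta=1$. The result is $\sum t_\nu y^\nu$, summed over $\sum_jw_j\nu_j\le k$, and Cauchy's estimate bounds the error by $CR^{-k}$. The number of terms is at most $4^k\prod_j(1-4^{-w_j})^{-1}\le C4^k$. Take $k=\lceil C\log(1/\delta)\rceil$. □

### 2.2 Posterior expectations

**Definition 2.3.** *An experiment at noise level $\sigma\in(0,1/2]$ consists of an integer $K\le\sigma^{-2}$, a linear map $\mathcal O:V\to\mathbb R^K$ of norm at most one, and a functional $g\in V'$ of norm at most one.*

Put $G=\mathcal Ou$, $Q=g(u)$ and $\Phi(y,z)=|G(y)-z|^2/(2\sigma^2)$. For the prior $\mu$ and Gaussian noise of covariance $\sigma^2\mathrm{Id}$, the posterior and the posterior expectation of $Q$ are

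$$
\pi_z(dy)=\frac{e^{-\Phi(y,z)}\mu(dy)}{\int e^{-\Phi(\cdot,z)}d\mu},\qquad F(z)=\int Q\,d\pi_z .
$$

Let $\mathcal Z_\theta=\{z_0:\operatorname{dist}(z_0,G(U))\le\sigma^\theta\}$, where $\sigma^\infty=0$. The set $G(U)$ is compact by Lemma 2.2(i). With $\eta$ a standard Gaussian vector in $\mathbb R^K$, we define the error of an approximation $\tilde F$ by

$$
\operatorname{err}_\theta(\tilde F)=\sup_{z_0\in\mathcal Z_\theta}\mathbb E\,|(F-\tilde F)(z_0+\sigma\eta)| .
$$

We also consider the prior average and an associated exponent,

$$
\operatorname{err}_{\rm av}(\tilde F)=\int\mathbb E\,|(F-\tilde F)(G(y)+\sigma\eta)|\,\mu(dy),\qquad \kappa_{\rm av}=\frac{2p}{4-p}=\frac2{4\alpha+1}.
$$

### 2.3 Piecewise linearization of the posterior

Define $G_J,Q_J,\Phi_J,F_J$ with $u_J$ in place of $u$. For $n\le J$, divide each of the first $n$ coordinates of $[-1,1]^J$ into $\lceil n^\alpha\rceil$ equal intervals. This gives a partition $\mathfrak P$ into $\lceil n^\alpha\rceil^n$ boxes of equal volume. Applying Lemma 2.2(ii) at their centres, we obtain a map $\tilde G$ that is affine on each box and satisfies

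$$
|G_J-\tilde G|\le Cn^{-2\alpha}=:\sigma s .\tag{2.2}
$$

Let $\tilde\Phi(y,z)=|\tilde G(y)-z|^2/(2\sigma^2)$. For $T>0$ put

$$
W=\exp\big([\tilde\Phi-\Phi_J]_T\big),\qquad 
\hat F(z)=\frac{\int Q_JWe^{-\tilde\Phi}\,d\mu}{\int We^{-\tilde\Phi}\,d\mu}.\tag{2.3}
$$

This is an importance sampling formula with clipped weights, and its proposal is log-concave on each box. Decompositions of Gibbs measures into tractable components appear, in other settings, in [2, 15].

**Proposition 2.4.** *Let Assumption 2.1 hold, and let an experiment and $\theta\in[0,\infty]$ be given. Put $n=\lceil\sigma^{-\kappa(\theta)}\rceil$. There are $J\le\sigma^{-Cn}$ and $T\le Cn\log(1/\sigma)$ such that $\operatorname{err}_\theta(\hat F)\le e^{-n}/2$. The same holds for $\operatorname{err}_{\rm av}$ with $n=\lceil\sigma^{-\kappa_{\rm av}}\rceil$.*

*Proof.* Step 1: We truncate the dimension. We have $|Q-Q_J|\le CJ^{-\alpha}$ and $|\Phi-\Phi_J|\le C\sigma^{-2}(1+|z|)J^{-\alpha}$. Since $Q$ is bounded, it follows that

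$$
|F(z)-F_J(z)|\le C\sigma^{-2}(1+|z|)J^{-\alpha}.
$$

All data laws under consideration satisfy $\mathbb E|z|^2\le C$, because $\sigma^2K\le1$. Moreover, the laws of $G(y)+\sigma\eta$ and $G_J(y)+\sigma\eta$ differ by at most $C\sigma^{-1}J^{-\alpha}$ in total variation. Take $J=\lceil\sigma^{-C_0n}\rceil$ with $C_0\ge3$ large. Then replacing $F$ by $F_J$, and in $\operatorname{err}_{\rm av}$ also $G$ by $G_J$, costs at most $e^{-n}/4$.

Step 2: We estimate the effect of clipping. Let $\varrho_y$ and $\tilde\varrho_y$ be the Gaussian densities with covariance $\sigma^2\mathrm{Id}$ and means $G_J(y)$ and $\tilde G(y)$. Put

$$
\bar\varrho(z)=\int\varrho_y(z)\,\mu(dy),\qquad 
e(z)=\int_{\{|\tilde\Phi-\Phi_J|>T\}}(\varrho_y+\tilde\varrho_y)(z)\,\mu(dy).
$$

The number $W\tilde\varrho_y$ always lies between $\varrho_y$ and $\tilde\varrho_y$, and it equals $\varrho_y$ if $|\tilde\Phi-\Phi_J|\le T$. Hence

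$$
|F_J-\hat F|=\frac1{\bar\varrho}\Big|\int(Q_J-\hat F)(\varrho_y-W\tilde\varrho_y)\,d\mu\Big|\le C\,\frac{e}{\bar\varrho}.\tag{2.4}
$$

Fix $y$ and let $s_y=|G_J(y)-\tilde G(y)|/\sigma\le s$. If $z$ has density $\varrho_y$ or $\tilde\varrho_y$, then $\tilde\Phi-\Phi_J$ is Gaussian with mean $\pm s_y^2/2$ and variance $s_y^2$. For a number $\mathcal I\ge1$ chosen below, set $T=s^2/2+s\sqrt{10\mathcal I}$. Fubini's theorem gives

$$
\int e(z)\,dz\le4\exp(-5\mathcal I).\tag{2.5}
$$

Step 3: We bound $\bar\varrho$ from below by the usual prior mass argument [11]. Let $z_0\in\mathcal Z_\theta$, and choose $y^\dagger\in U$ with $|G(y^\dagger)-z_0|\le\sigma^\theta$. Let $S$ be the set of $y\in U$ with $|y_j-y_j^\dagger|\le\sigma$ for all $j\le\lceil\sigma^{-p}\rceil$. On $S$,

$$
|G_J(y)-z_0|\le\sigma^\theta+C(\sigma+\sigma^{p\alpha})\le C\sigma^\vartheta .
$$

Take $\mathcal I=C_1\sigma^{2\vartheta-2}\log(1/\sigma)$, and note that $\sigma^{2\vartheta-2}\ge\sigma^{-p}\ge n/2$. For $C_1$ large, $\mu(S)\ge e^{-\mathcal I}$ and $|G_J-z_0|^2\le\sigma^2\mathcal I$ on $S$.

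Let $z=z_0+\sigma\eta$, with density $\varrho_0$. Jensen's inequality on $S$ yields

$$
\log\frac{\bar\varrho(z)}{\varrho_0(z)}\ge-\frac32\mathcal I+v\cdot\eta,\qquad v=\frac1{\sigma\mu(S)}\int_S(G_J-z_0)\,d\mu,\qquad |v|^2\le\mathcal I .
$$

So $\bar\varrho/\varrho_0\ge\exp(-3\mathcal I)$ except with probability $\exp(-\mathcal I)$. By (2.5) and Markov's inequality, $e/\varrho_0\le\exp(-4\mathcal I)$ except with probability $4\exp(-\mathcal I)$. Since $F_J$ and $\hat F$ are bounded, (2.4) gives $\mathbb E|F_J-\hat F|\le C\exp(-\mathcal I)$. This is at most $e^{-n}/4$ if $C_1$ is large.

By (1.1), $n^{2\alpha+1}=n^{2/p}\ge\sigma^{\vartheta-2}$, so $s\le Cn\sigma^{1-\vartheta}$. Therefore $s^2\le Cn$ and $s\sqrt{\mathcal I}\le Cn\sqrt{\log(1/\sigma)}$. This proves the bound on $T$.

Step 4: For the prior average, $z$ has density $\bar\varrho$ after Step 1. Then (2.4) and (2.5) give $\mathbb E|F_J-\hat F|\le C\exp(-5\mathcal I)$, and we may take $\mathcal I=C_1n$. As $n^{4\alpha+1}\ge\sigma^{-2}$, we have $s^2\le Cn$ and $T\le Cn$. □

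## 3 Deep neural network approximation of posterior expectations

### 3.1 DNN architecture

We use feedforward ReLU networks as in [23, Sec. 3.1]. The size of a network $\mathcal N$ is the number of its units and nonzero weights, and the depth is unrestricted. If $w_{\max}$ is the largest modulus of a weight or bias, we put

$$
\operatorname{cost}(\mathcal N)=\operatorname{size}(\mathcal N)+\log_2(1+w_{\max}).
$$

Throughout this section $B=\sigma^{-n}$, with $n$ as in Proposition 2.4. A quantity is *moderate* if its modulus is at most $B^C$. In particular $K$, $J$, $1/\sigma$, $e^n$, $e^T$ and the number of boxes in $\mathfrak P$ are moderate.

**Definition 3.1.** *A map on a box is* expressible *if its input and output dimensions, the coordinates of the box, its values and its Lipschitz constant are moderate, and if the following holds. For every $r>0$, some ReLU network with size, weights and biases bounded by $B^{C(r)}$ approximates it uniformly within $B^{-r}$.*

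This definition concerns families of maps, and all constants are understood to be uniform over the family.

**Lemma 3.2.** *(i) On boxes with moderate coordinates and dimension, the following are expressible: affine maps with moderate coefficients and output dimension, the maximum of the coordinates, the product of two coordinates, and univariate functions with moderate values and Lipschitz constant.*

*(ii) Tuples of moderately many expressible maps are expressible. So are compositions of a fixed number of them, provided each takes values in the domain of the next.*

*(iii) Under Assumption 2.1, $G_J$ and $Q_J$ are expressible on $[-1,1]^J$.*

*Proof.* Affine maps, maxima and projections onto boxes are realized exactly. Univariate functions are approximated by piecewise linear interpolation, and $4ab=(a+b)^2-(a-b)^2$. This proves (i).

For (ii), place networks in parallel and equalize their depths by identity layers. In a composition, project each intermediate result onto the next domain. Errors are then amplified only by the moderate Lipschitz constants of the exact maps.

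For (iii), use Lemma 2.2(iii). Compute each monomial by successive approximate products, projecting onto $[-1,1]$ after each one. The errors of these products add up. □

### 3.2 Expression of log-concave averages

Let $\mathcal Q\subset\mathbb R^K$ be a box with moderate coordinates. Let $P\subset[-1,1]^J$ be a box whose shortest side has length $r_P$, with $1/r_P$ moderate. Let

$$
\Psi(y,z)=|Ly+l-z|^2/(2\sigma^2),
$$

where $L$ and $l$ have moderate entries. For $t\in[0,1]$, let $\nu_{t,z}$ be the probability measure on $P$ with density proportional to $e^{-t\Psi(\cdot,z)}$.

We sample from $\nu_{t,z}$ by a Langevin iteration in which the constraint is replaced by a penalty, as in [6]. Since $P$ is a box and $\Psi$ is quadratic, each step is exactly a ReLU layer.

We use the following result of Dalalyan and Karagulyan [7, Thm. 1(a) and Rem. 2.1]. Let $H\ge0$ be $\lambda$-strongly convex on $\mathbb R^J$ with $M$-Lipschitz gradient, and let $\nu'\propto e^{-H}$. Set $Y_0=0$ and $Y_{k+1}=Y_k-h\nabla H(Y_k)+\sqrt{2h}\,\zeta_{k+1}$, with independent standard Gaussian vectors $\zeta_k$ and $0<h\le2/(\lambda+M)$. Then, in the quadratic Wasserstein distance,

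$$
\mathcal W_2(\operatorname{law}Y_k,\nu')\le(1-\lambda h)^k\Big(\frac{2H(0)+J}{\lambda}\Big)^{1/2}+1.65\,\frac M\lambda\sqrt{hJ}.\tag{3.1}
$$

**Lemma 3.3.** *Let $\varphi:P\times\mathcal Q\to\mathbb R$ be expressible, and put $\bar\varphi(t,z)=\int\varphi(y,z)\,\nu_{t,z}(dy)$. Then $\bar\varphi(t,\cdot)$ is expressible uniformly in $t$, and so is $\int_0^1\bar\varphi(t,\cdot)\,dt$.*

*Proof.* The logarithm of the density of $\nu_{t,z}$ has moderate derivatives in $(t,z)$. Hence $\bar\varphi$ has a moderate Lipschitz constant, and the second assertion follows from the first by a Riemann sum. Fix $t$ and $\delta=B^{-r}$. The auxiliary parameters below are moderate with constants depending on $r$.

Step 1: We remove the constraint. Let $\Pi$ be the projection onto $P$, and put

$$
H_0(y)=t\Psi(y,z)+\frac\lambda2|y|^2,\qquad H(y)=H_0(y)+\frac\Lambda2|y-\Pi y|^2,\qquad\lambda=\delta/J .
$$

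Let $M_0$ be a moderate bound for $H_0$ and $|\nabla H_0|$ on $[-2,2]^J$, valid for all $z\in\mathcal Q$. Let $P'$ be the dilate of $P$ about its centre by a factor $1+\epsilon\le2$. A change of variables gives

$$
\int_{P'}e^{-H}\le(1+\epsilon)^Je^{M_0\epsilon\sqrt J}\int_Pe^{-H}\le(1+\delta)\int_Pe^{-H}
$$

for some $\epsilon$ with $1/\epsilon$ moderate. Furthermore,

$$
\int_{\mathbb R^J\setminus P'}e^{-H}\le e^{-\Lambda\epsilon^2r_P^2/8}(2\pi/\lambda)^{J/2},\qquad\int_Pe^{-H}\ge r_P^Je^{-M_0}.
$$

A moderate $\Lambda$ therefore ensures that $\nu'\propto e^{-H}$ has mass at most $2\delta$ outside $P$. On $P$ we have $0\le H-t\Psi\le\delta/2$. Hence $\nu'$ and $\nu_{t,z}$ differ by at most $C\delta$ in total variation.

Step 2: We unroll the iteration. The gradient is

$$
\nabla H(y)=t\sigma^{-2}L^\top(Ly+l-z)+\lambda y+\Lambda(y-\Pi y),
$$

and each coordinate of $y-\Pi y$ is a difference of two ReLUs. By (3.1), there are moderate $k$ and $1/h$ such that $\mathcal W_2(\operatorname{law}Y_k,\nu')\le\delta$ for all $z\in\mathcal Q$.

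For fixed $\zeta=(\zeta_1,\dots,\zeta_k)$, the map $z\mapsto Y_k=:Y(z,\zeta)$ is a ReLU network of moderate size, in which $\zeta$ enters through the biases. Its Lipschitz constant is at most $kh\sigma^{-2}\|L\|$, because $y\mapsto y-h\nabla H(y)$ is nonexpansive. By Step 1,

$$
|\mathbb E\,\varphi(\Pi Y(z,\zeta),z)-\bar\varphi(t,z)|\le C\delta\,(\sup|\varphi|+\operatorname{Lip}\varphi).\tag{3.2}
$$

Step 3: We fix the randomness. Choose a finite net in $\mathcal Q$ such that, for every $\zeta$, moving $z$ to the nearest net point changes $\varphi(\Pi Y(z,\zeta),z)$ by at most $\delta$. The logarithm of its cardinality can be taken moderate.

Average over moderately many independent copies of $\zeta$. By Hoeffding's inequality, with probability at least $3/4$ the average is within $\delta$ of its expectation on the net, and hence within $3\delta$ on $\mathcal Q$. With probability at least $3/4$, all Gaussian variables drawn are moderate. Fix an outcome with both properties and replace $\varphi$ by a network of accuracy $\delta$. The factor multiplying $\delta$ in (3.2) is moderate independently of $r$. Since $r$ was arbitrary, the lemma follows. □

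### 3.3 DNN approximation of the posterior expectation

**Theorem 3.4.** *Let Assumption 2.1 hold. There is a constant $C$ with the following property. For every $\sigma\in(0,1/2]$, every experiment at noise level $\sigma$, and every $\theta\in[0,\infty]$, there is a ReLU network $\mathcal N:\mathbb R^K\to\mathbb R$ with*

$$
\operatorname{cost}(\mathcal N)\le\exp\big(C\sigma^{-\kappa(\theta)}\log(1/\sigma)\big),\qquad \operatorname{err}_\theta(\mathcal N)\le\exp\big(-\sigma^{-\kappa(\theta)}\big).
$$

*The same holds with $\operatorname{err}_{\rm av}$ and $\kappa_{\rm av}$ in place of $\operatorname{err}_\theta$ and $\kappa(\theta)$.*

*Proof.* Take $n,J,T$ and $\hat F$ from Proposition 2.4. As $\mathbb E|z|^2\le C$, there is a box $\mathcal Q$ with moderate coordinates such that $2\sup|Q|\cdot\mathbb P(z\notin\mathcal Q)\le e^{-n}/4$ for all data laws concerned.

For $P\in\mathfrak P$, let $\Psi_P$ be the quadratic function that agrees with $\tilde\Phi$ on $P$. Let $\nu^P_{t,z}$ be the corresponding measures, and put $W_P=\exp([\Psi_P-\Phi_J]_T)$. By Lemma 3.2, the functions $\Psi_P$, $W_P$ and $Q_JW_P$ are expressible on $P\times\mathcal Q$. Differentiation in $t$ gives the path sampling identity [10]

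$$
\ell_P(z):=\log\Big(\frac1{|P|}\int_Pe^{-\Psi_P(y,z)}dy\Big)=-\int_0^1\!\!\int\Psi_P\,d\nu^P_{t,z}\,dt .
$$

With $\ell_*=\max_P\ell_P$, formula (2.3) becomes

$$
\hat F(z)=\frac{\sum_Pe^{\ell_P-\ell_*}\int Q_JW_P\,d\nu^P_{1,z}}{\sum_Pe^{\ell_P-\ell_*}\int W_P\,d\nu^P_{1,z}} .
$$

By Lemma 3.3, all $\ell_P$ and all integrals here are expressible. The exponentials have nonpositive arguments. The denominator is moderate and at least $e^{-T}$. Lemma 3.2 therefore shows that $\hat F$ is expressible on $\mathcal Q$.

Take a network of accuracy $e^{-n}/4$ on $\mathcal Q$ and clip its output at $\pm\sup|Q|$. Its cost is at most $B^C$, and its error is at most $e^{-n}$. □

## 4 Lower bounds for a one-dimensional model problem

### 4.1 The Haar prior

**Example 4.1.** Let $D=(0,3)$, $f=1_{(2,3)}$ and $\alpha>0$. Let $\mathcal D_l$ be the set of dyadic intervals of length $2^{-l}$ in $D$. For a dyadic interval $I$, let $h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Put

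$$
a(y)=1+\sum_{l\ge0}\tau_l\sum_{I\in\mathcal D_l}y_Ih_I,\qquad\tau_l=\gamma2^{-\alpha l},\qquad\gamma=\tfrac12(1-2^{-\alpha}).
$$

Then $1/2\le a\le3/2$, and Assumption 2.1 holds if the parameters are ordered by level. The quantity of interest is $g(v)=v(1/2)$, which has norm at most one.

Integrating the equation, we find that on $(0,2)$

$$
u'=\frac qa,\qquad q=q(y)=\frac{\int_2^3(x-2)\,a^{-1}dx}{\int_0^3a^{-1}dx}\in\Big[\frac1{18},\frac12\Big].\tag{4.1}
$$

### 4.2 Encoding of Boolean formulas

A *formula* is a conjunction of clauses with at most three literals each. Let $\operatorname{SAT}(m)$ be the least size of a Boolean circuit that decides satisfiability of formulas with at most $m$ clauses. We use nonuniform ETH in the form

$$
\limsup_{m\to\infty}\ m^{-1}\log\operatorname{SAT}(m)>0 .\tag{4.2}
$$

By the sparsification lemma [14], this is equivalent to the version stated in terms of the number of variables.

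We need two published results.

- **The quasilinear PCP theorem** ([5, 8], with the occurrence reduction of [19]). A polynomial time algorithm turns a formula with at most $m$ clauses, $m\ge2$, into one with at most $Cm\log^Cm$ clauses, in which each variable occurs at most $C$ times. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least a fraction $c$ of the new clauses.
- **Permutation networks** [26]. If $N$ is a power of two, there is a fixed network of $O(N\log N)$ two-way switches that realizes every permutation of $N$ wires. The switch settings can be computed in polynomial time.

The observation operator must be chosen before the formula is known. We therefore put the formula entirely into the right-hand side of a linear system. Routing is a standard device for such purposes; compare [9].

**Lemma 4.2.** *For every large $n$ there are $n'\le Cn$, a matrix $A\in\mathbb Z^{n'\times n}$ of spectral norm at most $C$, and $w\in\{0,-1\}^{n'}$ with the following properties. From any two formulas $\phi_{-1},\phi_1$ with at most $n/\log^Cn$ clauses, one can compute in polynomial time a vector $b\in\mathbb Z^{n'}$ such that, for $\xi_0\in\{\pm1\}$:*

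*(i) If $\phi_{\xi_0}$ is satisfiable, then $Ax+\xi_0w=b$ for some $x\in\{\pm1\}^n$.*

*(ii) If $\phi_{-\xi_0}$ is unsatisfiable, then $|Ax+\xi w-b|^2\ge cn/\log n$ for all $x\in\{\pm1\}^n$ and all real $\xi$ with $|\xi-\xi_0|\ge1/2$.*

*At most $n$ entries of $b$ depend on the formulas, and these entries are $\pm1$.*

*Proof.* Let $m'$ be a power of two comparable to a small constant times $n/\log n$. Apply the PCP theorem to both formulas. Take disjoint copies until each has between $m'/2$ and $m'$ clauses, and add clauses on fresh variables to reach exactly $m'$. Repeat literals so that each clause has three. Call the results $\phi'_{-1},\phi'_1$, and give them disjoint sets of variables.

Assign the $6m'$ occurrences of variables to input wires of a permutation network with $8m'$ wires. We shall route the permutation that cycles through the occurrences of each variable and fixes the unused wires.

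Introduce a $\pm1$ unknown for every wire segment, a *control* for every switch, a *polarity* for every occurrence, and a *selector* for every clause. Impose three kinds of local constraints:

- Each switch acts as its control prescribes.
- Each output wire agrees with the input wire of the same number.
- Each clause of $\phi'_\iota$, $\iota=\pm1$, is satisfied by its three input wires and polarities, or else its selector equals $-\iota$.

Each constraint involves at most seven unknowns $x_i$. For each of its admissible patterns $\omega$, add an unknown $e_\omega\in\{\pm1\}$, and impose

$$
\sum_\omega(1+e_\omega)=2,\qquad\sum_\omega(1+e_\omega)\,\omega_i=2x_i\quad\text{for each }i .
$$

These equations can be solved for the $e_\omega$ exactly when the constraint holds. Add equations that fix the controls and polarities to their intended values. Finally, add the equation $x_i-\xi=0$ for each selector $x_i$.

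There are $O(m'\log m')$ unknowns and equations, and we add unused unknowns to reach $n$. Only the right-hand sides for the controls and polarities depend on the formulas. The absolute row and column sums of $A$ are bounded, so $\|A\|\le C$.

For (i), set all selectors to $\xi_0$, and use a satisfying assignment of $\phi'_{\xi_0}$ and any assignment of $\phi'_{-\xi_0}$.

For (ii), let $R=|Ax+\xi w-b|^2$. At most $4R$ selectors equal $\xi_0$. The equations not containing $\xi$ have integer residuals, so at most $R$ of them fail. Each failure affects one clause or at most two of the intended routes. If none of the routes of a variable is affected, all its occurrences carry the same value. Since variables occur at most $C$ times, we obtain an assignment that violates at most $CR$ clauses of $\phi'_{-\xi_0}$. Hence $R\ge cm'$. □

### 4.3 Construction of the observation operator

Fix $\theta\in[0,\infty]$, and write $\kappa=\kappa(\theta)$ and $\mathsf L=\log(1/\sigma)$. From now on $\sigma$ is sufficiently small. Put $\chi=0$ if $\theta\le1-p/2$, and $\chi=1$ otherwise. For $\chi=0$ we create a residual by a model error. For $\chi=1$ we create it with a fine wavelet level that the posterior does not fit.

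Let $C_2=p(5+2/\alpha)/2$. Choose levels $\ell$ and $\ell_1$ with

$$
n:=2^\ell\asymp\sigma^{-\kappa}\mathsf L^{-C_2},\qquad\tau:=\tau_\ell,\qquad\epsilon:=\tau_{\ell_1}/\tau\asymp\mathsf L^{-2}.
$$

If $\chi=1$, choose $\ell_2$ with $\tau_{\ell_2}\asymp\epsilon\sigma^\vartheta$. In this case $2^{\ell_2}\asymp\epsilon^{-1/\alpha}\sigma^{-p}$ and $\kappa<p$. If $\chi=0$, put $\ell_2=\ell_1$. In both cases $\ell+2\le\ell_1\le\ell_2$ and $\tau\le\epsilon\le1$.

In this subsection, integrals and $L^2$ norms $\|\cdot\|$ are taken over $(1,2)$. Let $I_1,\dots,I_n$ be the intervals of $\mathcal D_\ell$ in $(1,2)$, and let $I_k'$ be the left half of $I_k$. Put

$$
h_k=h_{I_k'},\qquad\omega=\sum_kh_{I_k},\qquad\omega_2=\sum_{I\in\mathcal D_{\ell_2},\,I\subset(1,2)}h_I,\qquad M(v)=\int(\omega+\chi\omega_2)\,v' .
$$

For $y\in U$, write $x_k=y_{I_k'}$. Let $s$ be the mean of the $y_{I_k}$, and let $t$ be the mean of the $y_I$ over the intervals occurring in $\omega_2$.

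Let $\mathcal H$ be the orthogonal projection of $L^2(1,2)$ onto the span of the $h_k$. Let $\mathcal R$ be the orthogonal projection onto the functions that are constant on the intervals of $\mathcal D_{\ell_1}$ and orthogonal to all $h_k$.

For $x\in\{\pm1\}^n$ and $\xi\in\{\pm1\}$, define the *witness* $y^{x,\xi}$ by

$$
y_{(0,1)}=-\xi,\qquad y_{I_k}=-1,\qquad y_{I_k'}=x_k,\qquad y_I=-\chi\ \text{ for the intervals in }\omega_2,
$$

with all other parameters zero. Changing the sign of $\xi$ or of $x_k$ interchanges the restrictions of $a$ to the two halves of $(0,1)$ or of $I_k'$, respectively. These interchanges preserve $\omega$, $\omega_2$ and both integrals in (4.1). Also, the averages of $1/a$ over the intervals of $\mathcal D_{\ell_1}$ are constant on each half of $I_k'$. Consequently there are $q_*,M_*,r_*,\beta$, independent of $(x,\xi)$, such that at every witness

$$
q=q_*,\quad M(u)=M_*,\quad\mathcal Ru'=r_*,\quad\mathcal Hu'=-\beta\sum_kx_kh_k,\quad u(\tfrac12)=u_*(1+\gamma\xi),\tag{4.3}
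$$

where $u_*=q_*/(2(1-\gamma^2))\ge1/36$.

The next lemma shows that, once $\mathcal Ru'$ is pinned down, the linear observation $M$ rewards large values of $|x|^2$. Forcing Boolean values by maximizing a convex quadratic is a classical idea [20].

**Lemma 4.3.** *For $y\in U$ let $u=u(y)$ and $\rho=\|\mathcal Ru'-r_*\|+\epsilon\tau$. Then, uniformly in $y$,*

$$
\Big\|\mathcal Hu'+q_*\tau_{\ell+1}\sum_kx_kh_k\Big\|\le C\rho,\tag{4.4}
$$

$$
M_*-M(u)=q_*\Big(\tau(1+s)+\frac{\tau_{\ell+1}^2}2\Big(1-\frac{|x|^2}n\Big)+\chi\tau_{\ell_2}(1+t)\Big)+O(\tau\rho).\tag{4.5}
$$

*Proof.* Write $a=a_{<l}+a_{\ge l}$, where $a_{<l}$ contains the constant and the levels below $l$. Then $a_{<l}$ is constant on the intervals of $\mathcal D_l$, and $|a_{\ge l}|\le C\tau_l$.

Step 1: We recover the coefficient on $(1,2)$. Since $u'=q/a$, comparison with $q/a_{<\ell_1}$ and $q/a_{<\ell}$ gives

$$
\|u'-\mathcal Ru'-\mathcal Hu'\|\le C\epsilon\tau,\qquad\|\mathcal Hu'\|_{L^\infty}\le C\tau .
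$$

At a witness, $1/a=2-a+O(\tau^2)$ on $(1,2)$, so $\|r_*-q_*(1+\tau\omega)\|\le C\tau^2$. Thus, for every $y$,

$$
u'-q_*=q_*\tau\omega+\mathcal Hu'+O_{L^2}(\rho),\tag{4.6}
$$

and the first two terms on the right are bounded pointwise by $C\tau$. Next,

$$
(q-q_*)-q_*(a-1)=a\,(u'-q_*).\tag{4.7}
$$

The two terms on the left are orthogonal, because $\int a=1$. Hence $\|a-1\|\le C(\tau+\rho)$. By (4.6) and the boundedness of $a$,

$$
\|(a-1)(u'-q_*)\|\le C\tau(\tau+\rho)+C\rho\le C\rho .
$$

So the left side of (4.7) equals $q_*\tau\omega+\mathcal Hu'+O_{L^2}(\rho)$. Taking the mean gives $|q-q_*|\le C\rho$, and applying $\mathcal H$ gives (4.4). Substituting both back, we obtain

$$
\|a-1-e_x\|\le C\rho,\qquad e_x:=-\tau\omega+\tau_{\ell+1}\sum_kx_kh_k .
$$

By orthogonality of the levels, $\|a_{<\ell}-1\|\le C\rho$ and $\|a_{\ge\ell}-e_x\|\le C\rho$.

Step 2: We expand the observation. Pointwise,

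$$
\frac1a=\frac1{a_{<\ell}}-\frac{a_{\ge\ell}}{a_{<\ell}^2}+\frac{a_{\ge\ell}^2}{a_{<\ell}^3}+O(\tau^3).
$$

The first term is orthogonal to $\omega$. In the other terms we may replace $a_{<\ell}$ by $1$, and $a_{\ge\ell}^2$ by $e_x^2$, with an $L^1$ error $O(\tau\rho)$. Also $\tau^3\le\tau\rho$. Direct computation gives $\int\omega\,a_{\ge\ell}=\tau s$ and $\int\omega e_x^2=\tau_{\ell+1}^2|x|^2/(2n)$. Therefore

$$
\int\frac\omega a=-\tau s+\frac{\tau_{\ell+1}^2|x|^2}{2n}+O(\tau\rho).
$$

The first order expansion at level $\ell_2$ gives, since $\tau_{\ell_2}\le\epsilon\tau$,

$$
\int\frac{\omega_2}a=-\tau_{\ell_2}t+O\big(\tau_{\ell_2}\|a-1\|+\tau_{\ell_2}^2\big)=-\tau_{\ell_2}t+O(\tau\rho).
$$

Both integrals are $O(\tau)$. In $M(u)=q\int(\omega+\chi\omega_2)/a$ we may thus replace $q$ by $q_*$, with error $O(\tau\rho)$. Apply the resulting formula to $y$ and to a witness, for which $\rho=\epsilon\tau$, and subtract. This proves (4.5). □

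At a witness, (4.4) shows that $\beta=q_*\tau_{\ell+1}+O(\epsilon\tau)\asymp\tau$. For $v\in V$ define $X(v)\in\mathbb R^n$ and $\Xi(v)\in\mathbb R$ by

$$
\mathcal Hv'=-\beta\sum_kX_k(v)h_k,\qquad v(\tfrac12)=u_*(1+\gamma\,\Xi(v)).
$$

At $y^{x,\xi}$ we have $X(u)=x$ and $\Xi(u)=\xi$ exactly. For general $y$, (4.4) gives

$$
\tau n^{-1/2}|X(u)-x|\le C\rho .\tag{4.8}
$$

Take $A,w,b$ from Lemma 4.2, identify the range of $\mathcal R$ isometrically with a Euclidean space, and put

$$
\mathcal P_b(v)=\Big(\mathcal Rv'-r_*,\ \ \tau n^{-1/2}\big(AX(v)+\Xi(v)w-b\big)\Big).
$$

This map is affine. Its linear part does not depend on $b$ and has norm at most $C$, since $|X(v)|\le C\tau^{-1}\sqrt n\,\|v\|_V$.

Let $\Delta=\epsilon\sigma^\vartheta$ if $\chi=0$, and $\Delta=q_*\tau_{\ell_2}$ if $\chi=1$. In both cases $\Delta\asymp\epsilon\sigma^\vartheta$. Define the linear map $\mathcal O$ and the vector $z_b$ by

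$$
\mathcal Ov-z_b=c_0\Big(M(v)-M_*-(1-\chi)\Delta,\ \ \sigma^{\vartheta/2}\mathcal P_b(v)\Big),\tag{4.9}
$$

where the constant $c_0\in(0,1]$ ensures $\|\mathcal O\|\le1$. The operator $\mathcal O$ is independent of $b$ and has $K\le C2^{\ell_1}$ components.

Put $\Gamma=\Delta\tau^2/\sigma^2$. From $\tau^2\asymp n^{1-2/p}$ and (1.1) we get $\Gamma\asymp\epsilon n\mathsf L^{5+2/\alpha}$. Also $2^{\ell_1}\asymp n\mathsf L^{2/\alpha}$. We have $\kappa<2-2\vartheta$: for $\vartheta=0$ this is $p<2$, and for $\vartheta>0$ it follows from $\kappa<p\le2-2\vartheta$. Hence, as $\sigma\to0$,

$$
2^{\ell_1}\mathsf L\asymp\epsilon\Gamma,\qquad\Gamma=o(\Delta^2/\sigma^2),\qquad\chi\Delta^2/\sigma^2=o(2^{\ell_2}).\tag{4.10}
$$

In particular $\tau^2=o(\Delta)$, $\sigma\sqrt K=o(\Delta)$ and $K\le\sigma^{-2}$. So $(K,\mathcal O,g)$ is an experiment.

### 4.4 Concentration of the posterior

**Proposition 4.4.** *Suppose that $\phi_{\xi_0}$ is satisfiable and $\phi_{-\xi_0}$ is not. For $\sigma$ sufficiently small, independently of the formulas, we have $z_b\in\mathcal Z_\theta$ and*

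$$
\xi_0\big(F(z_b+\sigma\eta)-u_*\big)\ge\delta_1:=\gamma/108\qquad\text{for all }\eta\text{ with }|\eta|\le10\sqrt K .
$$

*Proof.* Lemma 4.2(i) provides a witness $y^\dagger$ with $\mathcal P_b(u(y^\dagger))=0$. By (4.9), $|G(y^\dagger)-z_b|=c_0(1-\chi)\Delta\le\sigma^\theta$, so $z_b\in\mathcal Z_\theta$.

Write $\eta=(\eta_1,\eta')$, $z=z_b+\sigma\eta$ and $\mathcal P=\mathcal P_b(u(y))$. Call the parameters of levels below $\ell_1$ *coarse* and the others *fine*. Put

$$
\mathcal E=M_*-M(u)-\chi\Delta(1+t),\qquad\Delta'=\Delta(1+\chi t)+\sigma\eta_1/c_0 .
$$

The number $\Delta'$ depends only on the fine parameters, and $|\Delta'|\le3\Delta$. By (4.9),

$$
\Phi=\frac{c_0^2\Delta'^2}{2\sigma^2}+\Phi_1,\qquad 
\Phi_1:=\frac{c_0^2}{2\sigma^2}\big(2\Delta'\mathcal E+\mathcal E^2\big)+\frac12\big|c_0\sigma^{\vartheta/2-1}\mathcal P-\eta'\big|^2 .\tag{4.11}
$$

Given the fine parameters, the posterior density of the coarse ones is therefore proportional to $e^{-\Phi_1}$.

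Step 1: We bound $\Phi_1$ near the witness. Suppose that every coarse parameter is within $\epsilon\tau$ of its value at $y^\dagger$. By (4.10), this event has prior probability at least

$$
(\epsilon\tau/2)^{3\cdot2^{\ell_1}}\ge e^{-C\epsilon\Gamma}.
$$

On it, $\|a(y)-a(y^\dagger)\|_{L^\infty(D)}\le C\epsilon\tau$, whatever the fine parameters are. Lemma 2.2(i) gives $|\mathcal P|\le C\epsilon\tau$. Since $\rho\le|\mathcal P|+\epsilon\tau$, (4.5) gives $|\mathcal E|\le C\epsilon\tau^2$. Hence

$$
\Phi_1\le C\sigma^{-2}\big(\Delta\epsilon\tau^2+\epsilon^2\tau^4+\sigma^\vartheta\epsilon^2\tau^2\big)+CK\le C\epsilon\Gamma .
$$

For all values of the fine parameters we conclude that

$$
\int e^{-\Phi_1}\,d\mu_{\rm coarse}\ge e^{-C\epsilon\Gamma}.\tag{4.12}
$$

Step 2: We show that the residual persists. Let $\chi=1$. By Hoeffding's inequality, $\mu(|t|>1/2)\le2\exp(-2^{\ell_2}/8)$. By (4.11) and (4.12),

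$$
\int e^{-\Phi}d\mu\ge\exp\big(-C\Delta^2/\sigma^2-C\epsilon\Gamma\big).
$$

As $\Phi\ge0$, (4.10) implies $\pi_z(|t|>1/2)=o(1)$. For either value of $\chi$ we may thus restrict attention to $\chi|t|\le1/2$. There $\Delta'\ge\Delta/4$.

Step 3: We bound $\Phi_1$ when $\Xi$ has the wrong value. Let $\chi|t|\le1/2$ and $|\Xi(u)-\xi_0|\ge1/2$. Put $\mathfrak d=1-|x|^2/n$, and let $\hat x\in\{\pm1\}^n$ be a nearest vertex to $x$. Then $|\hat x-x|^2\le n\mathfrak d$. Lemma 4.2(ii) and (4.8) give

$$
\frac{c\tau^2}{\mathsf L}\le\frac{\tau^2}n\big|A\hat x+\Xi(u)w-b\big|^2\le C\big(|\mathcal P|^2+\epsilon^2\tau^2+\tau^2\mathfrak d\big).\tag{4.13}
$$

Since $s\ge-1$, (4.5) gives

$$
\mathcal E\ge c\tau^2\mathfrak d-C\tau|\mathcal P|-C\epsilon\tau^2 .
$$

In (4.11), drop $\mathcal E^2$ and use $|v-\eta'|^2\ge|v|^2/2-|\eta'|^2$ and $\sigma^\vartheta\ge c\Delta'/\epsilon$. With Young's inequality for the term $\tau|\mathcal P|$, we obtain

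$$
\Phi_1+50K\ge\frac{c_0^2\Delta'}{\sigma^2}\Big(\mathcal E+\frac c\epsilon|\mathcal P|^2\Big)\ge\frac{c_0^2\Delta'}{\sigma^2}\Big(c\tau^2\mathfrak d+c|\mathcal P|^2-C\epsilon\tau^2\Big).
$$

By (4.13) and $\epsilon\asymp\mathsf L^{-2}$, the last bracket is at least $c\tau^2/\mathsf L$. As $K\le C\epsilon\Gamma$, it follows that $\Phi_1\ge c\Gamma/\mathsf L$.

Step 4: Condition on fine parameters with $\chi|t|\le1/2$. By (4.12) and Step 3, the event $|\Xi(u)-\xi_0|\ge1/2$ has conditional posterior probability at most $\exp(C\epsilon\Gamma-c\Gamma/\mathsf L)=o(1)$. By Step 2, its unconditional posterior probability is also $o(1)$. Since $|\Xi(u)|\le C$, we get $\xi_0\int\Xi(u)\,d\pi_z\ge1/3$ for small $\sigma$. Hence $\xi_0(F(z)-u_*)\ge\gamma u_*/3\ge\gamma/108$. □

### 4.5 Lower bounds on the network size

**Theorem 4.5.** *Consider Example 4.1 with any $\alpha>0$, and let $\delta_0=\gamma/2160$. For every $\theta\in[0,\infty]$ there are $C,\sigma_0>0$ such that the following holds. For every $\sigma\le\sigma_0$ there is an experiment with $g(v)=v(1/2)$ for which each ReLU network with $\operatorname{err}_\theta(\mathcal N)\le\delta_0$ satisfies*

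$$
\operatorname{SAT}(m_\sigma)\le\big(\operatorname{cost}(\mathcal N)/\sigma\big)^C,\qquad m_\sigma=\Big\lfloor\frac{\sigma^{-\kappa(\theta)}}{\log^C(1/\sigma)}\Big\rfloor .
$$

*Proof.* Use the experiment (4.9), and let $N=\operatorname{cost}(\mathcal N)$. For $C$ large, Lemma 4.2 applies to formulas with at most $m_\sigma$ clauses. Call a pair of formulas *separated* if exactly one of them is satisfiable, and let $\xi_0$ be the index of that one.

Step 1: We fix the noise, by Adleman's argument [1]. For a separated pair, call $\eta$ *good* if $|\eta|\le10\sqrt K$ and

$$
\xi_0\big(\mathcal N(z_b+\sigma\eta)-u_*\big)\ge\delta_1/2 .
$$

Since $\delta_0=\delta_1/20$, Proposition 4.4 and Markov's inequality show that a Gaussian $\eta$ is good with probability at least $1-1/100-1/10$. There are at most $2^{n+1}$ possibilities for $(b,\xi_0)$. By Hoeffding's inequality, there is a list of $O(n)$ vectors $\eta^i$ such that, for every separated pair, more than half of them are good. Replace each vector of norm greater than $10\sqrt K$ by zero. This preserves the property.

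Step 2: We pass to a Boolean circuit. Each coordinate of $z_b$ depends on at most one of the variable entries of $b$, so it takes at most two values. Its digits can be built into the circuit, and so can those of $\sigma\eta^i$, $u_*$ and the weights.

The inputs $z_b+\sigma\eta^i$ are bounded by $C$. The network has at most $N$ layers, and each amplifies magnitudes and errors by a factor $2^{O(N)}$. Fixed point arithmetic with $O(N^2)$ digits therefore evaluates $\mathcal N(z_b+\sigma\eta^i)-u_*$ within $\delta_1/4$. Taking the majority of the signs gives a circuit of size $(Nn)^C$ that returns $\xi_0$ for every separated pair.

Step 3: We decide satisfiability by self-reduction, as in Selman [24]. Given a formula, substitute both truth values for one variable, apply the circuit to the resulting pair, and keep the formula it selects. If the current formula is satisfiable, so is the selected one, because either both are satisfiable or the pair is separated. After at most $3m_\sigma$ rounds all variables have values, and we test this assignment on the original formula. The resulting circuit decides satisfiability and has size at most $(N/\sigma)^C$. □

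For Example 4.1, let $N_\theta(\sigma,\delta)$ be the supremum, over all experiments at noise level $\sigma$, of the infimum of $\operatorname{cost}(\mathcal N)$ over networks with $\operatorname{err}_\theta(\mathcal N)\le\delta$.

**Corollary 4.6.** *Assume nonuniform ETH (4.2). For Example 4.1 with any $\alpha>0$, every $\theta\in[0,\infty]$ and every $\delta\in(0,\delta_0]$, there is a sequence of noise levels tending to zero along which*

$$
\frac{\sigma^{-\kappa(\theta)}}{\log^C(1/\sigma)}\le\log N_\theta(\sigma,\delta)\le C\sigma^{-\kappa(\theta)}\log(1/\sigma).
$$

*The upper bound holds for all small $\sigma$. In particular,*

$$
\limsup_{\sigma\to0}\frac{\log\log N_\theta(\sigma,\delta)}{\log(1/\sigma)}=p-\frac p2\min\Big\{\theta,\,1-\frac p2\Big\}.
$$

*Proof.* The upper bound is Theorem 3.4. As $\sigma\to0$, the number $m_\sigma$ takes every large integer value. The lower bound thus follows from Theorem 4.5 and (4.2). □

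If (4.2) holds with the lower limit, both bounds hold for all small $\sigma$. If one assumes only $\mathrm{NP}\not\subset\mathrm{P/poly}$, Theorem 4.5 still excludes any bound on $N_\theta(\sigma,\delta)$ that is polynomial in $1/\sigma$.

**Remark 4.7.** The lower bound is not specific to networks. Suppose a randomized algorithm reads digits of the data and has expected error at most $\delta_0$, in the sense of $\operatorname{err}_\theta$, for the experiment (4.9). Suppose its description and its number of bit operations are bounded by $N$. In Step 1 we fix its random bits together with $\eta$, and in Step 2 we simulate it by a circuit. This again gives $\operatorname{SAT}(m_\sigma)\le(N/\sigma)^C$, however much offline work went into the description.

## 5 Conclusions and further directions

For the affine-parametric diffusion equation under Assumption 2.1, ReLU networks express posterior expectations at noise level $\sigma$ with size $\exp(C\sigma^{-\kappa}\log(1/\sigma))$, where $\kappa\le p<2$. Under nonuniform ETH, the exponent $\kappa$ is sharp in the worst case over observations and data, already for a one-dimensional Haar prior. Faster decay of the coefficient expansion lowers $\kappa$, but under this hypothesis no algebraic decay makes the worst-case cost polynomial. The dimension-independent forward rates of [23] therefore do not extend to Bayesian inversion with constants polynomial in $1/\sigma$, uniformly over experiments.

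Three questions remain open here. First, we do not know whether the exponent $2p/(4-p)$ is sharp for parameters drawn from the prior. Our witnesses lie on the boundary of $U$ and are atypical. Second, for globally supported $\psi_j$ with $\|\psi_j\|_{L^\infty}\le Cj^{-r}$ and $r>1$, Theorem 3.4 applies with $\alpha=r-1$ under uniform ellipticity. This ignores cancellation between the $\psi_j$ and need not be optimal for that class. Third, it would be useful to characterize the observation operators for which polynomial size suffices. The results of [17, 27] indicate that stable identifiability of the coefficient is a relevant condition.
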